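# An exact convergence criterion and limit cycles for a viscosity method for systems of variational inequalities with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid steepest-descent viscosity algorithm of Ceng, Plubtieng, Wong and Yao for a system of variational inequalities with equilibrium, variational inequality, minimization and fixed point constraints in a real Hilbert space. The constraints are consistent, their operators are inverse-strongly monotone with steps in compact subsets of the usual ranges, the objective is convex with a globally Lipschitz gradient, and the selection operators are Lipschitzian and strongly monotone. Of the outer parameters we require only $\sum s_n=\infty$, $s_n=o(1-\beta_n)$ and $(1-\beta_n)\alpha_n/s_n\to\varrho<\infty$. We prove that the iterates are then relatively compact in norm and cluster only at points of period at most two of a gradient-projection map. For each individual problem and parameter sequence, they converge if and only if $\iota\le\chi$, where $\iota$ is an explicit index of the parameters and $\chi$ is a geometric index of the problem and $\varrho$. If the two viscosity steps of the algorithm are matched, this inequality always holds. If $\beta_n/s_n$ has a finite limit and the even steps carry a limiting share of the weights $s_n$, we identify the strong limits of the even and odd iterates, also when the whole sequence diverges.

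*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 65K15.

*Key words and phrases.* System of variational inequalities, generalized mixed equilibrium problem, gradient-projection algorithm, viscosity approximation, limit cycle.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $A$ is $\eta$-inverse-strongly monotone ($\eta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$. A bounded linear operator $V$ is $\bar\gamma$-strongly positive if $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

The generalized mixed equilibrium problem of Peng and Yao [14] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
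Its solution set is $\mathrm{GMEP}(\Theta,\varphi,B)$. Here $\varphi$ is proper, convex and lower semicontinuous. The customary hypotheses are (A1)–(A4), for all $x,y,z\in C$, and one of (B1), (B2):

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (B1) given $x\in H$ and $r>0$, some $y_x\in C$ satisfies $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set;
- (B2) $C$ is bounded.

The general system of variational inequalities (GSVI) asks for $(\bar x,\bar y)\in C\times C$ with
$$\langle\nu_1F_1\bar y+\bar x-\bar y,x-\bar x\rangle\ge0,\qquad\langle\nu_2F_2\bar x+\bar y-\bar x,x-\bar y\rangle\ge0,\quad\forall x\in C.$$
Ceng, Wang and Yao [7] reduced it to the fixed point problem for $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

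For nonexpansive mappings $S_1,S_2,\dots$ and weights $\lambda_1,\lambda_2,\dots$, the $W$-mapping [15] is $W_n=W_{n,1}$, where
$$W_{n,n+1}=I,\qquad W_{n,j}=\lambda_jS_jW_{n,j+1}+(1-\lambda_j)I\quad(1\le j\le n).$$
Let $\Gamma$ be the set of minimizers of a convex function $f$ over $C$, and put
$$D=\bigcap_{n\ge1}\mathrm{Fix}(S_n)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,B_k)\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(G),\qquad\Omega=D\cap\Gamma.$$
Our standing assumptions are the following.

- **(H1)** $M,N\ge1$, and each pair $(\Theta_k,\varphi_k)$ is as above. The mappings $B_k,A_i:H\to H$ and $F_j:C\to H$ are $\mu_k$-, $\eta_i$- and $\zeta_j$-ism, and $0<\nu_j<2\zeta_j$. Each $S_n:H\to H$ is nonexpansive. The function $f:H\to\mathbf R$ is convex with $L$-Lipschitz gradient, $L>0$. Finally, $\Omega\ne\emptyset$.
- **(H2)** $Q:H\to H$ is $l$-Lipschitzian, $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $V$ is $\bar\gamma$-strongly positive, and $0\le\gamma l<\min\{\bar\gamma,\mu\eta\}$.
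- **(H3)** $\lambda_n\in(0,1)$, and the sequences $\{r_{k,n}\}_n$ and $\{\lambda_{i,n}\}_n$ lie in compact subsets of $(0,2\mu_k)$ and $(0,2\eta_i)$, respectively.

Building on the viscosity method [10, 12], the hybrid steepest-descent method [21] and the averaged mapping approach to gradient projection [20, 5], Ceng, Plubtieng, Wong and Yao [6] proposed the algorithm
$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}B_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}B_1)x_n,\\
v_n=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
y_n=\alpha_n\gamma Qv_n+(I-\alpha_n\mu F)W_nGv_n,\\
x_{n+1}=s_n\gamma Qx_n+\beta_nx_n+((1-\beta_n)I-s_nV)T_ny_n.
\end{cases}\tag{1.1}$$
Here $T_r^{(\Theta,\varphi)}$ is the resolvent of Proposition 2.1, $s_n\in(0,\frac12)$, and $T_n$ is defined by
$$P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n,\qquad\theta_n=(2-4s_n)/L.$$
The domain of $f$ is written as $C$ in [6]. However, (1.1) evaluates $\nabla f$ at points $y_n$ that may lie outside $C$, so we take $f$ to be defined on $H$.

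By [6, Theorem 3.1], $\{x_n\}$ converges strongly to the point of $\mathrm{VI}(\Omega,V-\gamma Q)$ if
$$s_n\to0,\qquad\sum s_n=\infty,\qquad\alpha_n/s_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,$$
the successive differences of $r_{k,n}$ and $\lambda_{i,n}$ tend to zero, and the iterates themselves satisfy $\|x_n-y_n\|\to0$. That theorem also assumes $\sup\lambda_n<1$, $\mu<2\eta/\kappa^2$ and $\gamma l<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. The last inequality implies $\gamma l<\mu\eta$.

Several hypotheses of this kind are known to be avoidable. Aoyama and Kimura [1] and Cegielski, Reich and Zalas [4] need no slow variation when the underlying mappings are strongly (quasi-)nonexpansive, uniformly in $n$. For the related GSVI scheme of Yazdi and Hashemi Sababe [22], Sulaver [16] recently removed the variation conditions and the bound $\sup\lambda_n<1$. Vanishing resolvent parameters, which we do not consider, are treated in [17]. When $\beta_n$ stays away from $0$ and $1$ and $\alpha_n=o(s_n)$, the removal of the hypothesis $\|x_n-y_n\|\to0$ is within reach of these methods.

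They do not cover small $\beta_n$. The mappings $T_n$ approach
$$T=P_C\big(I-\tfrac2L\nabla f\big),$$
which is nonexpansive but can equal $-I$. Vanishing, nonsummable weights suffice for Halpern's iteration with an averaged mapping [18], but not with a general nonexpansive one [19]. Results for general nonexpansive sequences therefore impose variation conditions, as in [2, Theorem 3.3].

In this paper we decide the convergence of (1.1) for each individual problem and each parameter sequence satisfying (H1)–(H3) and
$$\sum s_n=\infty,\qquad s_n=o(1-\beta_n),\qquad\frac{(1-\beta_n)\alpha_n}{s_n}\to\varrho\in[0,\infty).\tag{1.2}$$
Under these assumptions we prove the following.

1. The iterates are relatively compact in norm and $\|x_n-y_n\|\to0$, even when they diverge. They converge exactly when an index $\iota$ of the parameters does not exceed an index $\chi$ of the problem (Theorem 3.1). The theorem of [6] lies within the case $\varrho=\iota=0$.
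2. The two viscosity steps of (1.1) act on oscillations with opposite signs. If $\mu F=V$ and $\varrho=1$, a regime excluded in [6], they cancel, and the algorithm converges to the limit found in [6] with no further condition (Corollary 3.2).
3. If $\beta_n/s_n$ has a finite limit and the even steps carry a limiting share of the weights $s_n$, then the even and odd iterates converge strongly to a cycle determined by an explicit variational inequality (Theorem 4.1).

## 2. Preliminaries

In this section (H1) and (H3) are in force. Weak convergence is written $\rightharpoonup$, and $d(x,Z)$ is the distance from $x$ to $Z$. We use the elementary relations
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$
We also use that a variational inequality with a Lipschitzian, strongly monotone operator on a nonempty closed convex set has exactly one solution.

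**Proposition 2.1** (see [8] and [6, Proposition 2.6]). *Let $(\Theta,\varphi)$ be as in Section 1. For $r>0$ and $x\in H$, exactly one $u=T_r^{(\Theta,\varphi)}x\in C$ satisfies*
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.*

**Lemma 2.2** (demiclosedness, see [3]). *If $S:H\to H$ is nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex. If moreover $w_j\rightharpoonup z$ and $w_j-Sw_j\to0$, then $Sz=z$.*

**Lemma 2.3** (see [3, Theorem 18.15], [13, Theorem 2.1.5] and [20]). *For all $x,y\in H$,*
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|x-y\|^2.$$
*The gradient is $\frac1L$-ism, $T$ and $T_n$ are nonexpansive, and $\mathrm{Fix}(T)=\mathrm{Fix}(T_n)=\mathrm{VI}(C,\nabla f)=\Gamma$.*

Let $R_n:H\to H$ be the mapping that sends $x_n$ to $W_nGv_n$ in (1.1).

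**Lemma 2.4.** *The set $D$ is closed and convex, and each $R_n$ is nonexpansive and fixes every point of $D$. There is $c_1>0$ such that, for every $q\in D$:*

(i) *$\|x-R_nx\|^2\le c_1(\|x-q\|^2-\|R_nx-q\|^2)$ for all $x$ and $n$;*

(ii) *if $n_j\to\infty$, $w_j\rightharpoonup z$ and $\|w_j-q\|^2-\|R_{n_j}w_j-q\|^2\to0$, then $z\in D$.*

*Proof.* Consider the inequality
$$\|Sx-Sy\|^2\le\|x-y\|^2-c_0\|(I-S)x-(I-S)y\|^2.$$
It holds with $c_0=1$ for firmly nonexpansive $S$, with $c_0=2\zeta/t-1$ for $S=I-tA$ when $A$ is $\zeta$-ism, and with $c_0=(1-\lambda_1)/\lambda_1$ for $W_n$. It passes to a composition of two mappings with half the smaller constant. Hence it holds with one $c_0>0$ for all the factors
$$T^{(\Theta_k,\varphi_k)}_{r_{k,n}}(I-r_{k,n}B_k),\qquad P_C(I-\lambda_{i,n}A_i),\qquad GP_C,\qquad W_n$$
of $R_n$. The fixed point sets of the first three kinds of factor are the corresponding sets in the definition of $D$, and $W_n$ fixes $D$. This proves the first assertions.

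Put $e=\|x-q\|^2-\|R_nx-q\|^2$. Telescoping shows that every intermediate point in the evaluation of $R_nx$ lies within $O(\sqrt e)$ of $x$, uniformly in $x,n,q$. This gives (i). It also gives $\|x-Sx\|=O(\sqrt e)$ for each factor $S$.

Let $u=T_r^{(\Theta,\varphi)}(I-rB)x$, and let $u'$ be the same point for a parameter $r'$. Adding the two defining inequalities and using (A2), we get $\langle u'-u,\frac{u-x}r-\frac{u'-x}{r'}\rangle\ge0$. Hence
$$\|u'-u\|\le|1-r'/r|\,\|x-u\|.$$
The case $\Theta=0$, $\varphi=0$ covers the projection steps. By (H3), the estimate $\|x-Sx\|=O(\sqrt e)$ therefore also holds for the factors with the fixed parameters $r_{k,1}$ and $\lambda_{i,1}$.

For the mappings $S_j$ we use the descent estimate of [16, Theorem 3.1]. Let $w$ be the point to which $W_n$ is applied, and let $e_j=\|S_jW_{n,j+1}w-w\|$. Applying (2.2) at each level of $W_n$ gives
$$\sum_{j=1}^n\lambda_1\cdots\lambda_j(1-\lambda_j)e_j^2\le\|w-q\|^2-\|W_nw-q\|^2\le e.$$
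Also $\|S_jw-w\|\le e_j+e_{j+1}$ for $j<n$. Thus $\|x-S_jx\|=O(\sqrt e)$ for $n>j$, with a constant depending on $j$. Lemma 2.2 now yields (ii). ∎

Fix $q_0\in\Omega$ and put
$$g_0=\tfrac1L\nabla f(q_0),\qquad\tilde f(x)=\tfrac1L\big(f(x)-f(q_0)\big)-\langle g_0,x-q_0\rangle,\qquad g=\nabla\tilde f.$$
Then $\tilde f\ge0$, $g$ is $1$-ism, and $Tx=P_C(x-2g(x)-2g_0)$. Let $C_0$ be the closed convex set of minimizers of $\langle g_0,\cdot\rangle$ over $C$. For every $t>0$, it is the fixed point set of $x\mapsto P_C(x-tg_0)$.

If $q\in\Gamma$, the optimality conditions at $q$ and $q_0$ give $\langle g(q),q-q_0\rangle\le0$, so $g(q)=0$. Consequently $\Gamma=C_0\cap g^{-1}(0)$, and $\tilde f$ vanishes on $\Gamma$. Write
$$\Delta_q(x)=\|x-q\|^2-\|Tx-q\|^2.$$

**Lemma 2.5.** *For $q\in\Gamma$ and $x\in H$,*
$$\Delta_q(x)\ge4\langle g(x),x-g(x)-q\rangle+\|x-2g(x)-Tx\|^2,$$
$$\langle g(x),x-g(x)-q\rangle\ge\tilde f(x-g(x))\ge0.$$

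*Proof.* Since $q=P_C(q-2g_0)$ and $P_C$ is firmly nonexpansive,
$$\|Tx-q\|^2\le\|x-2g(x)-q\|^2-\|x-2g(x)-Tx\|^2.$$
Expanding gives the first inequality. For the second, add the following two consequences of Lemma 2.3:
$$\tilde f(x-g(x))\le\tilde f(x)-\tfrac12\|g(x)\|^2,\qquad\tilde f(x)\le\langle g(x),x-q\rangle-\tfrac12\|g(x)\|^2.\qquad∎$$

The asymptotic behavior of (1.1) is governed by the set
$$K=\{z\in D:\ Tz\in D,\ T^2z=z\}\supset\Omega.$$
For $z\in K$ define the midpoint $m(z)=\frac12(z+Tz)$ and the amplitude $h(z)=\frac12(z-Tz)$. Let $E$ be the closed linear span of $h(K)$, and let $U=I-2P_E$.

**Lemma 2.6.** *The set $K$ is closed and convex, and $T$ is an affine isometry of $K$ onto itself. For $z,w\in K$,*
$$m(z)\in\Omega,\qquad g(z)=h(z),\qquad Tz-Tw=U(z-w),\qquad T_nz=Tz+\frac{2s_n}{1-s_n}h(z).$$

*Proof.* Clearly $K$ is closed and $TK=K$. A nonexpansive involution is an isometry. If $u=(1-t)z+tw$ with $t\in[0,1]$, then
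$$\|Tu-Tz\|\le t\|Tz-Tw\|,\qquad\|Tu-Tw\|\le(1-t)\|Tz-Tw\|.$$
This forces $Tu=(1-t)Tz+tTw$. Hence $K$ is convex, $T$ is affine on $K$, and $m(z)\in D\cap\mathrm{Fix}(T)=\Omega$.

For $q\in\Omega$ we have $0=\Delta_q(z)=4\langle h(z),m(z)-q\rangle$. Thus $E\perp\Omega-\Omega$. Decomposing $z-w$ into its midpoint and amplitude parts gives $Tz-Tw=U(z-w)$.

Since $\Delta_q(z)=0$, Lemma 2.5 gives $Tz=z-2g(z)$, that is, $g(z)=h(z)$. It follows that $Tz=P_C(Tz-2g_0)$, so $K\subset C_0$. The point $z-\theta_nLh(z)$ lies on the segment $[z,Tz]\subset C_0$. Therefore $P_C(z-\theta_n\nabla f(z))=z-(2-4s_n)h(z)$, which gives the formula for $T_nz$. ∎

Although $T$ need not be weakly continuous, the next lemma lets us pass to weak limits along nearly isometric pieces of orbits.

**Lemma 2.7.** *Let $Y$ be a bounded, separable, closed convex set that meets $\Omega$. There is $\bar q\in\Omega$ with the following property. Suppose that sequences $\{X^i_j\}_j\subset Y$, $0\le i\le3$, satisfy*
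$$X_j^{i+1}-TX_j^i\to0,\quad\Delta_{\bar q}(X^i_j)\to0\quad(i=0,1,2),\qquad X_j^i\rightharpoonup z_i\in D\quad(i=1,2,3).$$
*Then $z_1,z_2\in K$.*

*Proof.* Take a dense sequence $\{q_k\}_{k\ge1}$ in $\Omega\cap Y$ and set $\bar q=\sum2^{-k}q_k$. The function $q\mapsto\Delta_q(x)$ is continuous, affine, and nonnegative on $\Omega$, so $\Delta_{q_k}\le2^k\Delta_{\bar q}$. By density and boundedness, $\Delta_q(X_j^i)\to0$ for all $q\in\Omega\cap Y$ and $i\le2$.

Lemma 2.5 gives $X^i_j-2g(X^i_j)-X_j^{i+1}\to0$ for $i\le2$. Hence $X_j^{i+1}-P_C(X_j^{i+1}-2g_0)\to0$, and Lemma 2.2 yields $z_1,z_2,z_3\in C_0$.

For $i=1,2$ put $m_i=\frac12(z_i+z_{i+1})$ and $h_i=\frac12(z_i-z_{i+1})$. Then
$$g(X^i_j)\rightharpoonup h_i,\qquad X_j^i-g(X^i_j)\rightharpoonup m_i\in C_0\cap D\cap Y.$$
By Lemma 2.5 and weak lower semicontinuity, $\tilde f(m_i)=0$. Thus $g(m_i)=0$ and $m_i\in\Omega\cap Y$. We may therefore apply Lemma 2.5 at these midpoints:
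$$\langle g(X^i_j),X^i_j-g(X_j^i)-q\rangle\to0\qquad(i=1,2;\ q=m_1,m_2).\tag{2.3}$$
Subtraction gives $\langle h_i,m_1-m_2\rangle=0$. Since $m_1-m_2=h_1+h_2$, we obtain $m_1=m_2$, and so $z_3=z_1$.

By (2.3) we also have $\langle g(X_j^i),X_j^i-g(X_j^i)\rangle\to\langle h_i,m_i\rangle$. This allows passage to the limit in
$$\big\langle g(X^i_j)-g(z_i),\ X^i_j-g(X^i_j)-z_i+g(z_i)\big\rangle\ge0,$$
which holds because $g$ is $1$-ism. The result is $-\|h_i-g(z_i)\|^2\ge0$. Hence $Tz_i=P_C(z_{i+1}-2g_0)=z_{i+1}$ for $i=1,2$. ∎

Suppose now that $s_n>0$, $s_n\to0$ and $\sum s_n=\infty$. Write $s(J)=\sum_{n\in J}s_n$. For $\tau>0$, let $I(k,\tau)$ be the shortest interval of integers that starts at $k$ and satisfies $s(I(k,\tau))\ge\tau$. Then $s(I(k,\tau))\to\tau$ as $k\to\infty$. Averaging over such windows is a device from stochastic approximation [11].

**Lemma 2.8.** *Let $\xi_n\ge0$ and $\psi_n$ be bounded real sequences, let $c>0$, and suppose that $\xi_{n+1}\le(1-cs_n)\xi_n+s_n\psi_n$ for large $n$. If there is $c'\ge0$ such that*
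$$\limsup_{k\to\infty}\sum_{n\in I(k,\tau)}s_n\psi_n\le c'\tau^2\quad\text{for all }\tau\in(0,1],$$
*then $\xi_n\to0$.*

*Proof.* Let $\Lambda=\sup|\psi_n|$, and let $k'$ be the first integer after $I(k,\tau)$. For $k\le n\le n'\le k'$ we have $\xi_{n'}\le\xi_n+\Lambda\tau+o(1)$. Summing the recursion over $I(k,\tau)$ therefore gives
$$(1+c\tau)\xi_{k'}\le\xi_k+(c'+c\Lambda)\tau^2+o(1).$$
Along the starting points of consecutive windows, the upper limit of $\xi_k$ is thus at most $(c'/c+\Lambda)\tau$. Hence $\limsup\xi_n\le(c'/c+2\Lambda)\tau$. Let $\tau\downarrow0$. ∎

## 3. An exact strong convergence criterion for the GSVI with constraints

We first define the two indices. Assume (H1)–(H3) and (1.2), and put
$$\mathcal A=\gamma Q-V,\qquad\mathcal B=\gamma Q-\mu F.$$
By (H2), there is a unique $x^*\in\Omega$ with
$$\langle(\mathcal A+\varrho\mathcal B)x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega.\tag{3.1}$$
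Set $a=\mathcal Ax^*$ and $b=\varrho\mathcal Bx^*$. The *tolerance* of the problem is
$$\chi=\max\big\{t\in[0,1]:\ t\,|\langle a-b,h(z)\rangle|\le\langle a+b,x^*-m(z)\rangle\ \text{ for all }z\in K\big\}.$$
The set in braces is closed, and it contains $0$ by (3.1). The *imbalance* of the parameters is
$$\iota=\sup_{\tau>0}\ \limsup_{k\to\infty}\frac{|\sigma(k,\tau)|}{\tau}\in[0,1],$$
where
$$\sigma(k,\tau)=\sum_{n\in I(k,\tau)}s_n\pi_{k,n},\qquad\pi_{k,n}=\prod_{i=k}^{n-1}(2\beta_i-1),\qquad\pi_{k,k}=1.$$
When $\beta_n\equiv0$, the imbalance measures how unevenly the weights $s_n$ are shared between even and odd steps.

**Theorem 3.1.** *Assume (H1)–(H3). Let $s_n\in(0,\frac12)$ and $\alpha_n,\beta_n\in[0,1]$ satisfy*

(i) *$\sum s_n=\infty$ and $s_n=o(1-\beta_n)$;*

(ii) *$(1-\beta_n)\alpha_n/s_n\to\varrho\in[0,\infty)$.*

*Let $\{x_n\}$ be generated by (1.1) from any $x_1\in H$. Then $\{x_n\}$ is relatively compact in norm, all its cluster points lie in $K$, and $\|x_n-y_n\|\to0$. Moreover, the following are equivalent:*

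(a) *$\{x_n\}$ converges strongly to the solution $x^*$ of (3.1);*

(b) *$\{x_n\}$ converges weakly;*

(c) *$d(x_n,\Omega)\to0$;*

(d) *$\iota\le\chi$.*

*Proof.* Put $\omega_n=1-\beta_n$. The hypotheses imply $s_n\to0$, $\alpha_n\to0$ and $\sum\omega_n=\infty$. Fix $c\in(0,1)$ with $c<\bar\gamma-\gamma l$, and set
$$\omega_n'=\omega_n-(\gamma l+c)s_n,\qquad\varrho_n=\omega_n'\alpha_n/s_n\to\varrho.$$
We have $\|I-tV\|^2\le1-2t\bar\gamma+t^2\|V\|^2$, and the square of the Lipschitz constant of $I-t\mu F$ is at most $1-2t\mu\eta+t^2\mu^2\kappa^2$. After discarding finitely many indices, we may therefore assume that $\|\omega_nI-s_nV\|\le\omega'_n$ and that $I-\alpha_n\mu F$ is $(1-\alpha_n\gamma l)$-Lipschitzian. The proof has five steps.

**Step 1.** *Comparison with points of $K$.*

Let $p\in K$. Since $p\in D$, both $\|v_n-p\|$ and $\|R_nx_n-p\|$ are at most $\|x_n-p\|$. Hence
$$y_n-p-\alpha_n\mathcal Bp=\alpha_n\gamma(Qv_n-Qp)+(I-\alpha_n\mu F)R_nx_n-(I-\alpha_n\mu F)p$$
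has norm at most $\|x_n-p\|$. With (2.1), this gives
$$\|y_n-p\|\le\|x_n-p\|+\alpha_n\|\mathcal Bp\|,\qquad\|y_n-p\|^2\le\|x_n-p\|^2+2\alpha_n\langle\mathcal Bp,y_n-p\rangle.\tag{3.2}$$
Define
$$\Pi_np=\beta_np+\omega_nTp=m(p)+(2\beta_n-1)h(p)\in K,$$
$$\phi_n(p)=\gamma Qp-VTp+\frac2{1-s_n}(\omega_nI-s_nV)h(p).$$
The mappings $\phi_n$ are Lipschitzian on $K$, uniformly in $n$, and $\phi_n(x^*)=a$. By Lemma 2.6,
$$x_{n+1}-\Pi_np=\beta_n(x_n-p)+s_n\gamma(Qx_n-Qp)+(\omega_nI-s_nV)(T_ny_n-T_np)+s_n\phi_n(p).$$
The sum of the first three terms has norm at most $(\beta_n+\gamma ls_n)\|x_n-p\|+\omega_n'\|y_n-p\|$, and these two coefficients add up to $1-cs_n$. From (3.2), (2.1) and the convexity of the square we obtain
$$\|x_{n+1}-\Pi_np\|\le(1-cs_n)\|x_n-p\|+s_n\big(\|\phi_n(p)\|+\varrho_n\|\mathcal Bp\|\big),\tag{3.3}$$
$$\|x_{n+1}-\Pi_np\|^2\le(1-cs_n)\|x_n-p\|^2+2s_n\psi_n(p),\tag{3.4}$$
where
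$$\psi_n(p)=\langle\phi_n(p),x_{n+1}-\Pi_np\rangle+\varrho_n\langle\mathcal Bp,y_n-p\rangle.$$

Taking $p=x^*$ in (3.3) shows that $\{x_n\}$ is bounded, and hence so are $\{v_n\}$ and $\{y_n\}$. Let $\mathbb B$ be a closed ball centered at $x^*$ that contains all $x_n$. The set $K_*=K\cap\mathbb B$ is convex, weakly compact, and invariant under $T$ and $\Pi_n$. Fix $\Lambda>0$ such that
$$\|\phi_n(p)\|,\quad\varrho_n\|\mathcal Bp\|,\quad|\psi_n(p)|\ \le\Lambda\qquad\text{for all }n\text{ and all }p\in K_*.$$

**Step 2.** *We show that, as $k\to\infty$,*
$$\sum_{n\in I(k,1)}s_n\|y_n-x_n\|\to0,\tag{3.5}$$
*and that, for every relatively weakly open set $\mathcal O\subset\mathbb B$ containing $K_*$,*
$$s\big(\{n\in I(k,1):\ x_n\notin\mathcal O\text{ or }x_{n+1}\notin\mathcal O\}\big)\to0.\tag{3.6}$$

Put $\hat x_n=TR_nx_n$. We have $y_n-R_nx_n=O(\alpha_n)$ and $\omega_n\alpha_n=O(s_n)$. Also $T_n-T=O(s_n)$ uniformly on bounded sets, because $2/L-\theta_n=4s_n/L$. Therefore
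$$x_{n+1}=\beta_nx_n+\omega_n\hat x_n+O(s_n).\tag{3.7}$$
Take $\bar q$ from Lemma 2.7, with $Y$ the closed convex hull of $x^*$ and all the $x_n$. Set
$$\mathcal D_n=\|x_n-\bar q\|^2-\|\hat x_n-\bar q\|^2+\beta_n\|x_n-\hat x_n\|^2.$$
This number dominates both $\|x_n-\bar q\|^2-\|R_nx_n-\bar q\|^2$ and $\beta_n\|x_n-\hat x_n\|^2$. By (2.2) and (3.7),
$$\omega_n\mathcal D_n\le\|x_n-\bar q\|^2-\|x_{n+1}-\bar q\|^2+O(s_n).$$
So there is a constant $c_2$ such that
$$\sum_{n\in J}\omega_n\mathcal D_n\le c_2\quad\text{for every interval $J$ with }s(J)\le2.\tag{3.8}$$
Since $s_n=o(\omega_n)$, we get $\sum_{n\in I(k,1)}s_n\mathcal D_n\to0$. Lemma 2.4(i), the Cauchy–Schwarz inequality and $y_n-R_nx_n\to0$ now give (3.5).

To prove (3.6), divide the indices into consecutive intervals $J_1,J_2,\dots$, each as short as possible subject to $\sum_{n\in J_r}\omega_n\ge\frac12$. Each of these sums is at most $\frac32$, so $s(J_r)\to0$. Let $X_r$ be the iterate at the first index of $J_r$, and let $\Sigma_r=\sum_{n\in J_r}\omega_n\mathcal D_n$.

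We claim that, along any sequence $r\to\infty$ on which $\Sigma_r\to0$,
$$\max_{n\in J_r}\|x_n-X_r\|\to0,\qquad\Delta_{\bar q}(X_r)\to0,\qquad X_{r+1}-TX_r\to0,\tag{3.9}$$
and every weak cluster point of $X_r$ lies in $D$.

Indeed, the set $J_r'=\{n\in J_r:\beta_n\ge\frac12\}$ contains every index of $J_r$ except possibly the last. By (3.7),
$$\sum_{n\in J_r'}\|x_{n+1}-x_n\|\le\sum_{n\in J'_r}\omega_n\sqrt{2\mathcal D_n}+o(1)\le\sqrt{3\Sigma_r}+o(1).\tag{3.10}$$
This proves the first limit in (3.9). Choose $i\in J_r$ with $\mathcal D_i\le2\Sigma_r$. If the last index of $J_r$ is not in $J'_r$, choose that index, which is possible because its weight $\omega_i$ exceeds $\frac12$.

Since $x_i-X_r\to0$, Lemma 2.4 gives the assertion about weak cluster points, and also $\hat x_i-TX_r\to0$. The second limit in (3.9) now follows from $\mathcal D_i\to0$. Finally, $\|x_{i+1}-\hat x_i\|\le\sqrt{\mathcal D_i}+O(s_i)$ by (3.7), and $X_{r+1}-x_{i+1}\to0$ by (3.10). This proves the claim.

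For $n\in J_r$ with $r\ge2$, put $\epsilon_n=\Sigma_{r-1}+\Sigma_r+\Sigma_{r+1}+\Sigma_{r+2}$. By (3.8), for large $k$,
$$\sum_{n\in I(k,1)}s_n\epsilon_n\le4c_2\max\{s(J_r):J_r\cap I(k,1)\ne\emptyset\}\to0.\tag{3.11}$$
Suppose that $n_j\to\infty$ and $\epsilon_{n_j}\to0$. After passing to weakly convergent subsequences, the claim lets us apply Lemma 2.7 to $X_{r-1},X_r,X_{r+1},X_{r+2}$, where $n_j\in J_r$. Thus all weak cluster points of $\{x_{n_j}\}$ and $\{x_{n_j+1}\}$ lie in $K_*$.

The set $\mathbb B\setminus\mathcal O$ is weakly closed and misses $K_*$. So there is $\epsilon>0$ such that $x_n,x_{n+1}\in\mathcal O$ whenever $n$ is large and $\epsilon_n\le\epsilon$. Together with (3.11), this proves (3.6).

**Step 3.** *We prove relative compactness and $d(x_n,K)\to0$.*

Let $\mathcal Z$ be the family of nonempty finite unions of segments $[z,Tz]$ with $z\in K_*$. Each $Z\in\mathcal Z$ is a compact subset of $K_*$ and is invariant under every $\Pi_n$. Put
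$$e(Z)=\limsup_{n\to\infty}d(x_n,Z)^2,\qquad e_*=\inf_{Z\in\mathcal Z}e(Z).$$
Suppose that $e_*>0$, and define
$$\varepsilon=\frac{ce_*}{16},\qquad\varepsilon'=\frac{\varepsilon^2}{8\Lambda^2},\qquad\tau=\min\Big\{\frac12,\frac{\varepsilon'}{4\Lambda}\Big\}.$$
We show that every $Z\in\mathcal Z$ can be enlarged so that $e(Z)$ drops by a fixed amount.

Given $Z$, the set $\Phi$ of all vectors $\phi_n(p)$ and $\varrho_n\mathcal Bp$ with $p\in Z$ is relatively compact. Hence, for $z\in K_*$, the set
$$\mathcal O_z=\Big\{x\in\mathbb B:\ \sup_{\phi\in\Phi}|\langle\phi,x-z\rangle|<\frac\varepsilon2,\quad\sup_{p\in Z}|\langle z-p,x-z\rangle|<\frac{\varepsilon'}2\Big\}$$
is relatively weakly open. Cover $K_*$ by finitely many of these sets and let $\mathcal O$ be their union. Let $Z'\in\mathcal Z$ be obtained by adding to $Z$ the corresponding segments $[z,Tz]$. We have the implication
$$x\in\mathcal O,\ \ p\in Z,\ \ \phi\in\Phi,\ \ \langle\phi,x-p\rangle>\varepsilon\quad\Longrightarrow\quad d(x,Z')^2\le\|x-p\|^2-\varepsilon'.\tag{3.12}$$
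To see this, let $\mathcal O_z$ be a member of the cover containing $x$. Then $\langle\phi,z-p\rangle>\varepsilon/2$, so $\|z-p\|^2\ge2\varepsilon'$. It remains to use
$$\|x-z\|^2=\|x-p\|^2-\|z-p\|^2-2\langle z-p,x-z\rangle.$$

Write $d_n=d(x_n,Z)^2$ and $d'_n=d(x_n,Z')^2$, and let $p_n\in Z$ be nearest to $x_n$. By (3.4),
$$d_{n+1}\le(1-cs_n)d_n+2s_n\psi_n(p_n),\qquad d'_{n+1}\le d'_n+2\Lambda s_n.\tag{3.13}$$
For large $j$, let $J=\{k,\dots,j-1\}$ be the shortest interval ending at $j-1$ with $s(J)\ge\tau$. As $j\to\infty$ we have $k\to\infty$ and $s(J)\to\tau$, so eventually $J\subset I(k,1)$. Call $n$ *good* if $x_n,x_{n+1}\in\mathcal O$.

*Case 1: some good $n\in J$ satisfies*
$$\langle\phi_n(p_n),x_{n+1}-\Pi_np_n\rangle>\varepsilon\quad\text{or}\quad\langle\varrho_n\mathcal Bp_n,x_n-p_n\rangle>\varepsilon.$$
Apply (3.12) to $x_{n+1}$ or to $x_n$, respectively. By (3.4) and (3.13), in either event $d'_{n+1}\le d_n+2\Lambda s_n-\varepsilon'$. Hence
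$$d_j'\le e(Z)-\varepsilon'+2\Lambda\tau+o(1)\le e(Z)-\varepsilon'/2+o(1).$$

*Case 2: there is no such $n$.* Then $\psi_n(p_n)\le2\varepsilon+\Lambda\|y_n-x_n\|$ for good $n\in J$, and $\psi_n(p_n)\le\Lambda$ for the other $n\in J$. By (3.5), (3.6) and (3.13),
$$d_j'\le d_j\le\exp(-c\tau)\,e(Z)+4\varepsilon\tau+o(1)\le e(Z)-c\tau e_*/4+o(1).$$
Here we used $\exp(-c\tau)\le1-c\tau/2$ and $e(Z)\ge e_*$.

Thus $e(Z')\le e(Z)-\min\{\varepsilon'/2,\,c\tau e_*/4\}$. The decrement does not depend on $Z$, which contradicts the definition of $e_*$.

So $e_*=0$. It follows that $\{x_n\}$ is totally bounded and that $d(x_n,K)\to0$. Note that $P_Kx_n\in K_*$, because $P_K$ is nonexpansive and fixes $x^*$. Taking $p=P_Kx_n$ in (3.2) gives $\|x_n-y_n\|\to0$. In particular,
$$\psi_n(x^*)=\langle a,x_{n+1}-x^*\rangle+\langle b,x_n-x^*\rangle+o(1).\tag{3.14}$$

**Step 4.** *We prove that (a), (b) and (c) are equivalent.*

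Clearly (a) implies (b). Under (b), Step 3 gives $x_n\to\bar x\in K$ in norm. Then $R_nx_n\to\bar x$, and (3.7) becomes
$$x_{n+1}-x_n=\omega_n\big(T\bar x-\bar x+o(1)\big).$$
Since $\sum\omega_n=\infty$ and $\{x_n\}$ is bounded, $T\bar x=\bar x$. This proves (c).

Under (c), taking $p=P_\Omega x_n$ in (3.3) gives $x_{n+1}-x_n\to0$. Hence $\limsup\psi_n(x^*)\le0$ by (3.14) and (3.1). Lemma 2.8, applied to (3.4) with $p=x^*$, gives (a).

**Step 5.** *We prove that (a) and (d) are equivalent.*

For $z\in K$ and an index $k$, let $p_k=z$ and $p_{n+1}=\Pi_np_n$. Thus $p_n=m(z)+\pi_{k,n}h(z)$. Since $1-|2\beta_n-1|\ge2\beta_n\omega_n$, telescoping gives
$$\sum_{n\ge k}2\beta_n\omega_n|\pi_{k,n}|\le1.\tag{3.15}$$
Consequently
$$\sum_{n\ge k}s_n|\pi_{k,n}+\pi_{k,n+1}|=\sum_{n\ge k}2s_n\beta_n|\pi_{k,n}|\le\sup_{n\ge k}\frac{s_n}{\omega_n}\to0.\tag{3.16}$$
For fixed $\tau$ it follows that, uniformly for $z$ in bounded subsets of $K$,
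$$\begin{aligned}&\sum_{n\in I(k,\tau)}s_n\big[\langle a,p_{n+1}-x^*\rangle+\langle b,p_n-x^*\rangle\big]\\&\qquad=\tau\langle a+b,m(z)-x^*\rangle-\sigma(k,\tau)\langle a-b,h(z)\rangle+o(1).\end{aligned}\tag{3.17}$$

Assume (d), and take $z=P_Kx_k\in K_*$. Since $|\sigma(k,\tau)|\le\chi\tau+o(1)$, the right side of (3.17) is at most $o(1)$. By (3.3) and Step 3, both $\|x_n-p_n\|$ and $\|x_{n+1}-p_{n+1}\|$ are at most $2\Lambda\tau+o(1)$ for $n\in I(k,\tau)$. So (3.14) yields
$$\limsup_{k\to\infty}\sum_{n\in I(k,\tau)}s_n\psi_n(x^*)\le2\Lambda(\|a\|+\|b\|)\tau^2.$$
Now (3.4) and Lemma 2.8 give (a).

Conversely, assume (a). Fix $z\in K$, $\tau>0$ and $t\in(0,1]$, and start the sequence $\{p_n\}$ at $p_k=x^*+t(z-x^*)\in K$. Then $\|p_n-x^*\|\le t\|z-x^*\|$ for $n\ge k$. Since $x_n,y_n\to x^*$, and since $\phi_n$ and $\mathcal B$ are uniformly Lipschitzian,
$$\psi_n(p_n)=-\langle a,p_{n+1}-x^*\rangle-\langle b,p_n-x^*\rangle+O(t^2)+o(1).$$
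Here $o(1)$ refers to $k\to\infty$ and is uniform in $n\ge k$, and the constant in $O(t^2)$ is independent of $t,k,n$. Sum (3.4) over $I(k,\tau)$, and use (3.17) and $\|x_k-p_k\|^2=O(t^2)+o(1)$. We get
$$2t\big[\tau\langle a+b,m(z)-x^*\rangle-\sigma(k,\tau)\langle a-b,h(z)\rangle\big]\le O(t^2)+o(1).$$
Take the upper limit in $k$, divide by $t$, and let $t\downarrow0$. Then repeat the argument with $Tz$, which has the same midpoint and the opposite amplitude. The two results give
$$\limsup_{k\to\infty}|\sigma(k,\tau)|\,|\langle a-b,h(z)\rangle|\le\tau\langle a+b,x^*-m(z)\rangle.$$
As $\tau$ and $z$ were arbitrary, $\iota\le\chi$. ∎

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, each of the following conditions implies that $x_n\to x^*$ strongly:*

1. *$\mu F=V$ and $\varrho=1$, in which case $x^*$ is the point of $\mathrm{VI}(\Omega,V-\gamma Q)$;*
2. *$\nabla f$ is $L'$-Lipschitzian for some $L'<L$;*
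3. *$s_n=o(\beta_n)$;*
4. *$\sum|s_{n+1}-s_n|<\infty$, or $s_{n+1}/s_n\to1$.*

*Proof.* In case 1 we have $a=b$, so $\chi=1$.

In case 2, Lemma 2.6 gives $\|h(z)\|=\|g(z)-g(m(z))\|\le(L'/L)\|h(z)\|$ for $z\in K$. Hence $h=0$ and $\chi=1$.

In case 3 we have $s_n/(\beta_n\omega_n)=s_n/\beta_n+s_n/\omega_n\to0$, so $\iota=0$ by (3.15).

In case 4, (3.16) gives $2\sigma(k,\tau)=\sum_{n\in I(k,\tau)}s_n(\pi_{k,n}-\pi_{k,n+1})+o(1)$. Summation by parts bounds its absolute value by $\sum_{n\in I(k,\tau)}|s_{n+1}-s_n|+o(1)$, which tends to zero. Thus $\iota=0$. ∎

**Remark 3.3.** Case 3 with $\varrho=0$ contains [6, Theorem 3.1]. It needs neither the hypothesis $\|x_n-y_n\|\to0$ nor the slow variation of $r_{k,n}$ and $\lambda_{i,n}$. Case 1 allows $\beta_n\equiv0$ and $\alpha_n=s_n$, with an arbitrary sequence $s_n\in(0,\frac12)$ such that $s_n\to0$ and $\sum s_n=\infty$.

**Remark 3.4.** Fix $H$, the data in (H2), and parameters satisfying (1.2). Then (1.1) converges for all constraints satisfying (H1) and (H3) if and only if
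$$\iota=0\qquad\text{or}\qquad\gamma Q-V=\varrho(\gamma Q-\mu F)\ \text{ on }H.$$
Sufficiency follows from Theorem 3.1. For necessity, suppose that $\mathcal Ap\ne\varrho\mathcal Bp$ for some $p$. Take $C=H$ and $f=\frac L2\|\cdot-p\|^2$. Make the other constraints trivial, that is, let $\Theta_k,\varphi_k,B_k,A_i,F_j$ vanish and let $S_n=I$. Then $\Omega=\{p\}$, $K=H$, $m(z)=p$ and $h(z)=z-p$. Hence $\chi=0$, and convergence forces $\iota=0$.

**Remark 3.5.** The theorem fails if $\nabla f$ is replaced by an arbitrary $\frac1L$-ism mapping. On $H=C=\mathbf C$, regarded as a real plane, use $\frac L2(1-\zeta)I$ with $\zeta=e^{2\pi i/3}$. Take trivial other constraints, $V=I$, $\gamma Q\equiv1$ and $\alpha_n=\beta_n=0$. Then $K=\{0\}$ and
$$x_{n+1}=\zeta x_n+s_n+O(s_n|x_n|).$$
Let $s_n=2/(n+4)$ when $3$ divides $n$, and $s_n=1/(n+4)$ otherwise. If $x_n\to0$, summing the recursion for $\zeta^{-n}x_n$ would give $\sum_{n=k}^{2k}\zeta^{-n}s_n\to0$. But these sums tend to $\frac13\log2$.

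## 4. Limit cycles for the GSVI with constraints

Contraction semigroups are known to act isometrically on their limit sets [9], and Lemma 2.6 shows the same structure on $K$. We now determine which cycle in $K$ the viscosity terms select.

**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.1, suppose that there are $\hat\beta\in[0,\infty)$ and $\delta\in[-1,1]$ such that*
$$\frac{\beta_n}{s_n}\to\hat\beta,\qquad\lim_{k\to\infty}\sum_{n\in I(k,\tau)}(-1)^ns_n=\delta\tau\quad\text{for every }\tau>0.$$
*For $z\in K$ put*
$$\Xi z=U(\gamma Qz-VTz)+\varrho\mathcal Bz-(1+\hat\beta)(z-Tz),\qquad\Xi_\delta z=\frac{1+\delta}2\,\Xi z+\frac{1-\delta}2\,U\Xi Tz.$$
*Then $x_{2n}\to\bar z$ and $x_{2n+1}\to T\bar z$ strongly, where $\bar z$ is the unique solution in $K$ of*
$$\langle\Xi_\delta\bar z,w-\bar z\rangle\le0,\quad\forall w\in K.\tag{4.1}$$
*If $|\delta|\le\chi$, then $\bar z=T\bar z=x^*$. If $|\delta|>\chi$, then $\bar z\ne T\bar z$.*

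*Proof.* **Step 1.** *Problem (4.1) has a unique solution.*

The operator $U$ is a self-adjoint isometry, and $U(z-w)=Tz-Tw$ on $K$. Moreover, $-\mathcal B$ and $I-T$ are monotone. Hence
$$\langle\Xi z-\Xi w,z-w\rangle\le-(\bar\gamma-\gamma l)\|z-w\|^2,\qquad z,w\in K.$$
The same inequality holds for $U\Xi T$. Thus $-\Xi_\delta$ is Lipschitzian and strongly monotone on $K$.

**Step 2.** *With $p_n=T^n\bar z$, we prove that $x_n-p_n\to0$.*

We have $\Pi_np_n=p_{n+1}+2\beta_nh(p_n)$. By (2.1),
$$\|x_{n+1}-p_{n+1}\|^2\le\|x_{n+1}-\Pi_np_n\|^2+4\beta_n\langle h(p_n),x_{n+1}-p_{n+1}\rangle.$$
Combine this with (3.4), and use $\omega_n\to1$ and $y_n-x_n\to0$. We obtain
$$\|x_{n+1}-p_{n+1}\|^2\le(1-cs_n)\|x_n-p_n\|^2+2s_n\tilde\psi_n,$$
where
$$\tilde\psi_n=\big\langle\gamma Qp_n-VTp_n+2(1+\hat\beta)h(p_n),\,x_{n+1}-p_{n+1}\big\rangle+\varrho\langle\mathcal Bp_n,x_n-p_n\rangle+o(1).$$

Given $k$, put $w=T^kP_Kx_k\in K_*$, so that $\|x_k-T^kw\|=d(x_k,K)\to0$. By (3.3) and $\beta_n=O(s_n)$,
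$$\|x_{n+1}-T^{n+1}w\|\le\|x_n-T^nw\|+O(s_n).$$
For $n\in I(k,\tau)$ we may therefore replace $x_n$ and $x_{n+1}$ in $\tilde\psi_n$ by $T^nw$ and $T^{n+1}w$, with an error $O(\tau)+o(1)$. The implied constant does not depend on $k$ or $\tau$. Since $Uh(p_n)=-h(p_n)$, this gives
$$\tilde\psi_n=\langle\Xi p_n,T^nw-p_n\rangle+O(\tau)+o(1).$$
The inner product equals $\langle\Xi\bar z,w-\bar z\rangle$ for even $n$, and $\langle U\Xi T\bar z,w-\bar z\rangle$ for odd $n$. The total weights of the even and odd indices in $I(k,\tau)$ tend to $\frac{1+\delta}2\tau$ and $\frac{1-\delta}2\tau$. Hence
$$\sum_{n\in I(k,\tau)}s_n\tilde\psi_n=\tau\langle\Xi_\delta\bar z,w-\bar z\rangle+O(\tau^2)+o(1).$$
The first term is nonpositive by (4.1), so Lemma 2.8 gives $x_n-p_n\to0$.

**Step 3.** *We determine when the cycle is trivial.*

Since $\Xi x^*=Ua+b$, for $w\in K$ we have
$$\langle\Xi_\delta x^*,w-x^*\rangle=\langle a+b,m(w)-x^*\rangle-\delta\langle a-b,h(w)\rangle.$$
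Replacing $w$ by $Tw$ changes only the sign of $h(w)$. Thus $x^*$ solves (4.1) exactly when $|\delta|\le\chi$. Finally, if $\bar z=T\bar z$, then $\{x_n\}$ converges, and Theorem 3.1 gives $\bar z=x^*$. ∎

**Remark 4.2.** Every tolerance in $[0,1]$ occurs, and averaging the iterates need not repair a failure of the criterion. For $\chi_0\in[0,1]$, take $H=\mathbf R^2$ and
$$C=\{(u,v):\chi_0|v|\le u\},\qquad f(u,v)=\tfrac12v^2,\qquad L=1,\qquad V=\mu F=I,\qquad\gamma Q\equiv(-1,1),$$
with trivial other constraints. Let $\alpha_n=\beta_n=0$ and $s_n=(1+(-1)^n\delta)/(n+4)$, where $0\le\delta<1$.

Then $\Omega=[0,\infty)\times\{0\}$, $K=C$, $x^*=0$, $\chi=\chi_0$ and $\iota=\delta$. Moreover, $\Xi_\delta(u,v)=(-1-u,-\delta-3v)$. So $\bar z$ minimizes $u+\frac12u^2+\delta v+\frac32v^2$ over $C$, which gives
$$x_{2n}\to(\chi_0w,-w),\qquad x_{2n+1}\to(\chi_0w,w),\qquad w=\frac{\max\{\delta-\chi_0,0\}}{3+\chi_0^2}.$$
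For $0<\chi_0<\delta$, the arithmetic means of the iterates converge to $(\chi_0w,0)$. This point satisfies all the constraints, but it is not the solution $x^*$ of (3.1). If $\alpha_n=0$ is replaced by $\alpha_n=s_n$, Corollary 3.2 shows that the whole sequence converges to $x^*$ for every $\delta\in[0,1)$.

## References

[1] K. Aoyama and Y. Kimura, *Strong convergence theorems for strongly nonexpansive sequences*, Appl. Math. Comput. **217** (2011), 7537–7545.

[2] K. Aoyama and Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] A. Cegielski, S. Reich and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532.

[5] L. C. Ceng, Q. H. Ansari and J. C. Yao, *Some iterative methods for finding fixed points and for solving constrained convex minimization problems*, Nonlinear Anal. **74** (2011), 5286–5302.

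[6] L. C. Ceng, S. Plubtieng, M. M. Wong and J. C. Yao, *System of variational inequalities with constraints of mixed equilibria, variational inequalities, and convex minimization and fixed point problems*, J. Nonlinear Convex Anal. **16** (2015), 385–421.

[7] L. C. Ceng, C. Y. Wang and J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res. **67** (2008), 375–390.

[8] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. **214** (2008), 186–201.

[9] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal. **13** (1973), 97–106.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[11] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

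[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] J. W. Peng and J. C. Yao, *A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems*, Taiwanese J. Math. **12** (2008), 1401–1432.

[15] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math. **5** (2001), 387–404.

[16] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, arXiv:2612.42517.

[17] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.

[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007), 99–106.

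[19] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. (Basel) **92** (2009), 602–613.

[20] H. K. Xu, *Averaged mappings and the gradient-projection algorithm*, J. Optim. Theory Appl. **150** (2011), 360–378.

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473–504.

[22] M. Yazdi and S. Hashemi Sababe, *A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems*, J. Comput. Math. **41** (2023), 153–172.
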